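# A sharp $r$-convexity threshold for non-differentiable multiobjective mixed symmetric duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far convexity can be weakened, part by part, in the mixed symmetric dual model of Li and Gao with at least two objectives. If the $k$th part of each objective is $r_k$-convex, weak duality is guaranteed exactly when all $r_k\leqq0$, or when one $r_k$ is positive, the others are negative and $\theta=\sum_k1/r_k\geqq0$. We also find all possible differences between primal and dual values. If one index is positive, the others are negative and $\theta<0$, the worst violation of weak duality at the weight $\lambda$ has supremum $|\theta|\log(1/\min_i\lambda_i)$. In the remaining cases of failure it is unbounded. When the indices are allowed to depend on the objective, these conditions contain every assumption that guarantees weak duality, is imposed separately on twice continuously differentiable parts, admits non-constant parts, and is invariant under affine substitutions and added constants. Under nonsingular Hessians and independent gradients, the strict form of the threshold is sharp for strong and converse duality.

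**MS Classification:** 90C29; 90C46; 26B25.

**Keywords:** symmetric duality, multiobjective programming, $r$-convexity, duality gap, support function

## 1 Introduction

Symmetric dual programs go back to Dorn [1] and Dantzig et al. [2]. Mond and Weir [3] treated several objectives, and Mond and Schechter [4] added support functions. In the mixed models of Bector et al. [5], Yang et al. [6] and Mishra et al. [7], the variables are divided into two blocks. Li and Gao [8] proved duality theorems for such a model under $F$-convexity, with $F$ convex rather than sublinear in the gradient. Second order, variational and $G_f$-bonvex variants of symmetric duality appear in [9-11].

One aim of [8] was to permit weaker assumptions on a part of the objective functions. Each objective there has four parts, one for each group of variables. The hypotheses of [8] still force the scalar inequality $\lambda^TH\geqq\lambda^TG$ between the primal value $H$ and the dual value $G$, which is more than weak duality requires. Remark 3.1 of [8] suggests that pseudoconvex parts are enough. The strong and converse theorems assume that the Hessians of the two blocks are definite with the same sign. It is natural to ask where the limits of these assumptions lie.

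In this paper, we locate them on Avriel's scale of $r$-convexity [12], in which $r<0$ is stronger than convexity and $r>0$ is weaker. A surplus of convexity in the other parts can pay for one nonconvex part (Theorem 3.1). Our main results are the matching lower bounds.

- Theorem 3.2 gives the exact set of vectors $H-G$ for every choice of indices common to the objectives. At the threshold, every vector that weak duality permits does occur.
- Theorem 3.3 shows that no affine-invariant notion of generalized convexity, imposed on the parts separately, can do better. It does not concern assumptions that couple different parts or objectives.
- Theorems 3.4-3.6 give the sharp threshold for strong and converse duality under nonsingular Hessians and independent gradients. Hessians of opposite signs are allowed.

The condition on the indices is not new. It is the condition of Debreu and Koopmans [13] and Crouzeix and Lindberg [14] for a separable sum to be quasiconvex; see [15,16] for recent developments. Lemma 2.1 is an elementary form of their condition, and Theorem 3.1 transfers it to symmetric duality. The addition of reciprocal indices is also familiar from entropic risk measures [17]. Exponential invexity has been used as a sufficient condition for duality by Antczak [18] and by Mandal and Nahak [19]. To our knowledge, the compensation between parts in symmetric duality and the lower bounds above have not been obtained before.

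## 2 Preliminaries

For vectors, $x\leqq y$ is the componentwise order, $x\le y$ means $x\leqq y$ and $x\ne y$, and $x\nleq y$ is the negation of $x\le y$. Efficiency refers to the order $\le$. Throughout, $l\geqq2$ and
$$\Lambda=\Big\{\lambda\in\mathbf R^l:\ \lambda_i>0\text{ for all }i,\ \sum_i\lambda_i=1\Big\}.$$
The symbols $\nabla_1f,\nabla_2f$ denote the partial gradients of $f(x,y)$, and $\nabla_{11}f,\nabla_{22}f$ the partial Hessians.

For a nonempty compact convex set $C$, let $s(x|C)=\max_{z\in C}x^Tz$, and let $N_C$ be the normal cone. For $z\in C$, the relations $z\in\partial s(x|C)$, $x\in N_C(z)$ and $x^Tz=s(x|C)$ are equivalent. Moreover, $\partial s(x|C)\subset C$.

Put
$$E_r(t)=\frac{e^{rt}-1}{r}\quad(r\neq0),\qquad E_0(t)=t.$$
This function is strictly increasing in $t$ and nondecreasing in $r$, and $E_{-r}(-t)=-E_r(t)$. Let $X\subset\mathbf R^n$ be open and convex.

**Definition 2.1** A *kernel* is a function $F:X\times X\times\mathbf R^n\to\mathbf R$ such that $F(x,u;\cdot)$ is convex, and $F(x,u;a)\geqq0$ whenever $x\geqq0$, $a\geqq0$ and $u^Ta\leqq0$.

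**Definition 2.2** A differentiable function $\varphi:X\to\mathbf R$ is *$(F,r)$-convex* if
$$E_r(\varphi(x)-\varphi(u))\geqq F(x,u;\nabla\varphi(u))\quad\forall x,u\in X.$$
It is *$r$-convex* if this holds for the kernel $F(x,u;a)=(x-u)^Ta$.

Thus $\varphi$ is $r$-convex exactly when $E_r\circ\varphi$ is convex. For $\varphi\in C^2$, this means
$$\nabla^2\varphi+r\nabla\varphi\nabla\varphi^T\succeq0\quad\text{on }X.\tag{1}$$

**Definition 2.3** An *affine class* is a class $\mathcal C$ of real $C^2$ functions, each defined on a nonempty open convex subset of some Euclidean space, with the following properties:

(i) $\mathcal C$ contains a non-constant function;

(ii) if $\varphi\in\mathcal C$, $c\in\mathbf R$, and an affine map $T$ takes a nonempty open convex set $U$ into the domain of $\varphi$, then $(\varphi\circ T+c)|_U\in\mathcal C$.

The convex, $r$-convex, pseudoconvex and quasiconvex $C^2$ functions form affine classes. Any single non-constant $C^2$ function also generates one.

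**Definition 2.4** Let $\mathcal P$ be the set of real vectors with one positive entry and all other entries, if any, negative. For a vector $r$ without zero entries, put $\theta(r)=\sum_k1/r_k$. A vector $r$ is

- *subcritical* if $r\leqq0$, or if $r\in\mathcal P$ and $\theta(r)>0$;
- *critical* if $r\in\mathcal P$ and $\theta(r)=0$;
- *supercritical* otherwise.

**Lemma 2.1** Let $r\in\mathbf R^K$ and $Q(\tau)=\sum_kr_k\tau_k^2$.

(a) The vector $r$ is not supercritical if and only if $Q(\tau)\leqq0$ whenever $\sum_k\tau_k=0$.

(b) If $r$ is subcritical, $\sum_k\tau_k=0$ and $Q(\tau)=0$, then $r_k\tau_k=0$ for all $k$.

(c) If $r$ is not supercritical and $\sum_kd_k\leqq0$, then $\sum_kE_{r_k}(d_k)\leqq0$. The second inequality is strict if the first is.

**Proof.** By strict monotonicity, it suffices to prove (c) when $\sum_kd_k=0$. The case $K=1$ is trivial. So is the case $r\leqq0$, since then $E_{r_k}(t)\leqq t$. If, after renumbering, $r_1>0$ and $r_2\geqq0$, then $r$ is supercritical and $Q(1,-1,0,\dots,0)>0$.

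It remains to treat $r\in\mathcal P$ with $K\geqq2$ and $r_1>0$. Put $\sigma=\sum_{k\geqq2}1/|r_k|$, so that $\theta=1/r_1-\sigma$. If $\sum_k\tau_k=0$, the Cauchy-Schwarz inequality gives $\tau_1^2\leqq\sigma\sum_{k\geqq2}|r_k|\tau_k^2$. Hence
$$Q(\tau)\leqq-r_1\theta\sum_{k\geqq2}|r_k|\tau_k^2,$$
with equality when $\tau_k=1/|r_k|$ for $k\geqq2$. This proves (a) and (b).

For (c), Jensen's inequality with weights $1/(\sigma|r_k|)$ gives
$$\sum_{k\geqq2}E_{r_k}(d_k)=\sigma-\sum_{k\geqq2}\frac{e^{-|r_k|d_k}}{|r_k|}\leqq\sigma(1-e^{d_1/\sigma})=-E_{1/\sigma}(d_1).$$
The last term is at most $-E_{r_1}(d_1)$, because $r_1\leqq1/\sigma$. ∎

We shall also use the following Fritz John rule. It follows from [20, Theorem 6.1.1] and the sum and maximum rules for subdifferentials.

**Lemma 2.2** Let $S$ be closed and convex, let $h$ be a $C^1$ map, and let each $\Phi_i$ be the sum of a $C^1$ function and a finite convex function. Suppose that $\bar\xi$ locally minimizes $\max_i[\Phi_i(\xi)-\Phi_i(\bar\xi)]$ subject to $h(\xi)\leqq0$, $\xi\in S$. Then there are $\alpha\geqq0$ and $\nu\geqq0$, not both zero, such that $\nu^Th(\bar\xi)=0$ and
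$$0\in\sum_i\alpha_i\partial\Phi_i(\bar\xi)+\nabla(\nu^Th)(\bar\xi)+N_S(\bar\xi).$$

## 3 The threshold for mixed type multiobjective symmetric duality

We allow any number $q\geqq1$ of blocks. For $j=1,\dots,q$, let $X_j\subset\mathbf R^{n_j}$ and $Y_j\subset\mathbf R^{m_j}$ be open and convex, and let $f^j:X_j\times Y_j\to\mathbf R^l$ be $C^2$. For $i=1,\dots,l$, let $C_i^j\subset\mathbf R^{n_j}$ and $D_i^j\subset\mathbf R^{m_j}$ be nonempty, compact and convex. The points $(x^j,y^j)$ and $(u^j,v^j)$ below range over $X_j\times Y_j$, and the constraints are imposed for all $i$ and $j$.

**Primal problem (MP):**
$$\textbf{Min }H=(H_1,\dots,H_l),\qquad H_i=\sum_{j=1}^q\big[f_i^j(x^j,y^j)+s(x^j|C_i^j)-(y^j)^Tz_i^j\big],$$
subject to
$$\sum_i\lambda_i[\nabla_2f_i^j(x^j,y^j)-z_i^j]\leqq0,\tag{2}$$
$$(y^j)^T\sum_i\lambda_i[\nabla_2f_i^j(x^j,y^j)-z_i^j]\geqq0,\tag{3}$$
$$x^j\geqq0,\quad z_i^j\in D_i^j,\quad\lambda\in\Lambda.\tag{4}$$

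**Dual problem (MD):**
$$\textbf{Max }G=(G_1,\dots,G_l),\qquad G_i=\sum_{j=1}^q\big[f_i^j(u^j,v^j)-s(v^j|D_i^j)+(u^j)^Tw_i^j\big],$$
subject to
$$\sum_i\lambda_i[\nabla_1f_i^j(u^j,v^j)+w_i^j]\geqq0,\tag{5}$$
$$(u^j)^T\sum_i\lambda_i[\nabla_1f_i^j(u^j,v^j)+w_i^j]\leqq0,\tag{6}$$
$$v^j\geqq0,\quad w_i^j\in C_i^j,\quad\lambda\in\Lambda.\tag{7}$$

The model of [8] is the case $q=2$ with data defined on the whole space. As there, $\lambda$ is a variable of both programs.

A *feasible pair* consists of feasible points of (MP) and (MD) with the same $\lambda$. Put $K=2q$. The $K$ *parts* of the $i$th objective at such a pair are
$$\varphi_i^j=f_i^j(\cdot,v^j)+(\cdot)^Tw_i^j,\qquad\varphi_i^{q+j}=-f_i^j(x^j,\cdot)+(\cdot)^Tz_i^j\qquad(j=1,\dots,q).\tag{8}$$

**Theorem 3.1** (Weak duality). Suppose that, at a feasible pair, each $\varphi_i^k$ is $(F_k,r_{ki})$-convex, where $F_1,\dots,F_K$ are kernels. If none of the vectors $(r_{1i},\dots,r_{Ki})$, $i=1,\dots,l$, is supercritical, then $H\nleq G$.

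**Proof.** Put $(\xi^j,\omega^j)=(x^j,u^j)$ and $(\xi^{q+j},\omega^{q+j})=(v^j,y^j)$. By (2)-(7), for every $k$,
$$\xi^k\geqq0,\qquad g^k:=\sum_i\lambda_i\nabla\varphi_i^k(\omega^k)\geqq0,\qquad(\omega^k)^Tg^k\leqq0.\tag{9}$$
Let $d_i^k=\varphi_i^k(\xi^k)-\varphi_i^k(\omega^k)$. The terms $f_i^j(x^j,v^j)$ cancel in $d_i^j+d_i^{q+j}$. Since $(x^j)^Tw_i^j\leqq s(x^j|C_i^j)$ and $(v^j)^Tz_i^j\leqq s(v^j|D_i^j)$, we obtain
$$H-G\geqq\sum_kd^k.\tag{10}$$
The convexity of $F_k$ in its last argument and (9) give
$$\sum_i\lambda_iE_{r_{ki}}(d_i^k)\geqq F_k(\xi^k,\omega^k;g^k)\geqq0.\tag{11}$$
If $H\le G$, then $\sum_kd_i^k\leqq0$ for all $i$, strictly for some $i$. Lemma 2.1(c) yields $\sum_i\lambda_i\sum_kE_{r_{ki}}(d_i^k)<0$. This contradicts the sum of (11) over $k$. ∎

The two lower bounds for weak duality use the same test programs.

**Lemma 3.1** Let $\lambda\in\Lambda$, and let $\psi_i^k$ be $C^2$ functions on an open interval $I\supset[0,1]$ such that
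$$\psi_i^k(0)=0,\qquad\sum_i\lambda_i(\psi_i^k)'(0)\geqq0\qquad(k=1,\dots,K).$$
Then there are data with $X_j=Y_j=I$, and a feasible pair with weight $\lambda$, whose parts equal the $\psi_i^k$ up to constants and for which $H_i-G_i=\sum_k\psi_i^k(1)$.

**Proof.** Take $f_i^j(x,y)=\psi_i^j(x)-\psi_i^{q+j}(y)$ and $C_i^j=D_i^j=\{0\}$. The points $x^j=v^j=1$, $y^j=u^j=0$ satisfy (2)-(7) and give the stated values. ∎

For $r\in\mathbf R^K$ and $\lambda\in\Lambda$, let $\Gamma(r,\lambda)$ be the set of all vectors $H-G$ arising from data and feasible pairs with weight $\lambda$ whose parts $\varphi_i^k$ are $(F_k,r_k)$-convex for some kernels $F_k$. For real $\rho$, put
$$A_\rho=\Big\{d\in\mathbf R^l:\ \sum_i\lambda_iE_\rho(d_i)\geqq0\Big\}.$$

**Theorem 3.2** (Exact set of gaps). Write $\theta=\theta(r)$ when it is defined.

(a) If $r$ is subcritical, then $\Gamma(r,\lambda)=A_\rho$, where $\rho=0$ if $r$ has a zero entry and $\rho=1/\theta$ otherwise.

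(b) If $r$ is critical, then $\Gamma(r,\lambda)=\{d:\ d\nleq0\}$.

(c) If $r\in\mathcal P$ and $\theta<0$, then $\Gamma(r,\lambda)=\{d:\ d_i>|\theta|\log\lambda_i\text{ for some }i\}$.

(d) If $r$ is supercritical and $r\notin\mathcal P$, then $\Gamma(r,\lambda)=\mathbf R^l$.

Consequently, over these data and pairs,
$$\sup\ \min_i(G_i-H_i)=\begin{cases}0&\text{in cases (a) and (b)},\\ |\theta|\log(1/\min_i\lambda_i)&\text{in case (c)},\\ +\infty&\text{in case (d)}.\end{cases}$$
Each vector of $\Gamma(r,\lambda)$ is attained with scalar variables, no support functions and $r_k$-convex parts on an interval. It is also attained with $(F,r_k)$-convex parts on the whole line, for a suitable kernel $F$.

**Proof.** The sets $A_\rho$ increase with $\rho$, contain $0$, and satisfy $A_\rho+\mathbf R_+^l=A_\rho$. We first show that $\Gamma(r,\lambda)$ equals
$$\Sigma:=A_{r_1}+\dots+A_{r_K}.$$
The inclusion $\Gamma(r,\lambda)\subset\Sigma$ follows from (10) and (11). Conversely, given $a^k\in A_{r_k}$, put
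$$\psi_i^k(t)=E_{r_k}^{-1}\big(tE_{r_k}(a_i^k)\big).$$
The range of $E_{r_k}$ is an open interval containing $0$, so these functions are smooth on a common open interval $I\supset[0,1]$. They are $r_k$-convex because $E_{r_k}\circ\psi_i^k$ is linear. Also,
$$\psi_i^k(0)=0,\qquad(\psi_i^k)'(0)=E_{r_k}(a_i^k),\qquad\psi_i^k(1)=a_i^k.$$
Lemma 3.1 gives $H-G=\sum_ka^k$.

To obtain data on the whole line, choose a smooth $T:\mathbf R\to I$ with $T'>0$, $T(0)=0$ and $T(1)=1$. Then $\psi_i^k\circ T$ is $(F,r_k)$-convex for
$$F(x,u;a)=a\,\frac{T(x)-T(u)}{T'(u)}.$$
This is a kernel, since $x\geqq0$, $a>0$ and $ua\leqq0$ imply $u\leqq x$. Lemma 3.1 applied to $\psi_i^k\circ T$ gives the same vector $H-G$.

We now compute $\Sigma$. For $p\in\Lambda$, let $\ell_i(p)=\log(p_i/\lambda_i)$. For $\rho\ne0$ we have
$$A_\rho=\{\rho^{-1}\ell(p):\ p\in\Lambda\}+\mathbf R_+^l.\tag{12}$$
Indeed, $\rho^{-1}\ell(p)\in A_\rho$ by substitution. Conversely, for $d\in A_\rho$ put $Z=\sum_i\lambda_ie^{\rho d_i}$ and $p_i=\lambda_ie^{\rho d_i}/Z$. Then $d_i=\rho^{-1}\ell_i(p)+\rho^{-1}\log Z$, and $\rho^{-1}\log Z\geqq0$.

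(a) If $r\leqq0$ has a zero entry, then all summands contain $0$ and lie in the half-space $A_0$, and one of them equals $A_0$. Hence $\Sigma=A_0$.

Otherwise let $\rho=1/\theta$. Using the same $p$ in every summand in (12) shows that $A_\rho\subset\Sigma$. The vector $(r_1,\dots,r_K,-\rho)$ is critical. Applying Lemma 2.1(c) to $(a_i^1,\dots,a_i^K,-\sum_ka_i^k)$, we get
$$\sum_kE_{r_k}(a_i^k)\leqq E_\rho\Big(\sum_ka_i^k\Big).$$
Summing with the weights $\lambda_i$ gives $\Sigma\subset A_\rho$. This computation is valid for any number of summands.

(b), (c) Let $r_1>0$, $\sigma=\sum_{k\geqq2}1/|r_k|$ and $b=r_1\sigma\geqq1$. By the computation in (a), $\Sigma=A_{r_1}+A_{-1/\sigma}$. By (12), $d\in\Sigma$ if and only if $d+\sigma\ell(p)\in A_{r_1}$ for some $p\in\Lambda$. This condition reads
$$\sum_ic_ip_i^b\geqq1,\qquad\text{where }c_i=\lambda_i^{1-b}e^{r_1d_i}.$$
If some $c_i>1$, it holds for $p$ near the $i$th unit vector. If all $c_i\leqq1$, then, since $0<p_i<1$, it holds exactly when $b=1$ and all $c_i=1$, that is, when $\theta=0$ and $d=0$. Finally, $c_i>1$ is equivalent to
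$$d_i>(\sigma-1/r_1)\log\lambda_i=|\theta|\log\lambda_i.$$
This proves (b) and (c).

(d) We may assume $r_1>0$ and $r_2\geqq0$. Replacing $r_k$ by $\min(r_k,-\varepsilon)$ for $k\geqq2$ can only shrink $\Sigma$. For small $\varepsilon>0$ the new vector falls under (c), and its value of $\theta$ tends to $-\infty$ as $\varepsilon\to0$. Since $\log\lambda_i<0$, the sets in (c) exhaust $\mathbf R^l$.

The formula for the supremum follows from (a)-(d); it is approached by vectors with equal entries. ∎

The next theorem shows that nothing is gained by leaving the scale of $r$-convexity. We say that affine classes $\mathcal C_{ki}$ $(1\leqq k\leqq K,\ 1\leqq i\leqq l)$ *guarantee weak duality* if $H\nleq G$ for all data and all feasible pairs with $\varphi_i^k\in\mathcal C_{ki}$.

**Theorem 3.3** (Maximality). Affine classes $\mathcal C_{ki}$ guarantee weak duality if and only if there are real numbers $r_{ki}$ such that every member of $\mathcal C_{ki}$ is $r_{ki}$-convex and none of the vectors $(r_{1i},\dots,r_{Ki})$ is supercritical.

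**Proof.** Sufficiency follows from Theorem 3.1. For necessity, let $\mathcal N_{ki}$ be the set of $h\in\mathcal C_{ki}$ defined on an open interval about $0$, with $h(0)=0$ and $h'(0)=1$. It is nonempty by Definition 2.3.

Fix $i$. We claim that
$$\sum_kh_k''(0)\tau_k^2\geqq0\qquad\text{whenever }h_k\in\mathcal N_{ki}\text{ and }\sum_k\tau_k=0.\tag{13}$$
Suppose not. By Taylor's formula, $\sum_kh_k(t\tau_k)<0$ for some small $t>0$. Put $c_k=t\tau_k+\delta$ with $\delta>0$ small. Then $c_k$ lies in the domain of $h_k$, and
$$\sum_kh_k(c_k)<0<\sum_kc_k.$$
For each $m\ne i$ choose $h_{km}\in\mathcal N_{km}$. For small $\varepsilon>0$ define
$$\psi_i^k(\xi)=h_k(c_k\xi),\qquad\psi_m^k(\xi)=h_{km}(-\varepsilon c_k\xi),$$
$$\lambda_i=\frac{\varepsilon}{1+\varepsilon},\qquad\lambda_m=\frac1{(1+\varepsilon)(l-1)}.$$
These functions belong to the prescribed classes on a common open interval containing $[0,1]$. For each $k$, the weighted sum of their derivatives at $0$ is $\lambda_ic_k-\varepsilon(1-\lambda_i)c_k=0$. Lemma 3.1 therefore gives a feasible pair with
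$$H_i-G_i=\sum_kh_k(c_k)<0,\qquad H_m-G_m=-\varepsilon\sum_kc_k+O(\varepsilon^2)<0\quad(m\ne i).$$
This contradicts weak duality and proves (13).

Now put $r_{ki}=\sup\{-h''(0):h\in\mathcal N_{ki}\}$. Taking $\tau$ with just two nonzero entries, $1$ and $-1$, in (13) shows that $r_{ki}$ is finite. Taking suprema in (13) gives $\sum_kr_{ki}\tau_k^2\leqq0$ whenever $\sum_k\tau_k=0$. By Lemma 2.1(a), $(r_{1i},\dots,r_{Ki})$ is not supercritical.

Finally, let $\varphi\in\mathcal C_{ki}$, and let $h(t)=\varphi(u+tp)$ be its restriction to a line. If $h'(t)\ne0$, then $\xi\mapsto h(t+\xi/h'(t))-h(t)$ belongs to $\mathcal N_{ki}$. Hence
$$h''(t)+r_{ki}h'(t)^2\geqq0.$$
By continuity this holds on the closure of $\{h'\ne0\}$. Outside that closure $h$ is locally constant, so it holds there too. Thus $\varphi$ satisfies (1) with $r=r_{ki}$. ∎

**Corollary 3.1** Suppose that affine classes $\mathcal C_{ki}$ guarantee weak duality.

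(a) If one of them is closed under multiplication by positive constants, all its members are convex.

(b) If each of them contains a non-constant function defined on a whole Euclidean space, all their members are convex.

**Proof.** For (a), apply (1) to $c\varphi$, divide by $c$, and let $c\to0$. For (b), note that if $r<0$ and $\varphi$ is $r$-convex on $\mathbf R^n$, then $e^{r\varphi}$ is positive and concave, hence constant. So all $r_{ki}\geqq0$. A nonnegative vector with at least two entries is supercritical unless it is zero. ∎

**Remark 3.1.** By Corollary 3.1(b), a gain over convexity with ordinary $r$-convexity and non-constant parts requires a proper domain, as with logarithmic objectives. With general kernels, Theorem 3.2 shows that the gain is also present on the whole space.

We turn to strong and converse duality. Given $\bar\lambda\in\Lambda$, symmetric matrices $B_j$ and vectors $a_i^j$, consider the following conditions.

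**(C1)** There are a sign $\kappa\in\{1,-1\}$ and subcritical vectors $(\rho_{1i},\dots,\rho_{qi})$, $i=1,\dots,l$, such that
$$P_j:=\kappa B_j+\sum_i\bar\lambda_i\rho_{ji}a_i^j(a_i^j)^T\succeq0\qquad(j=1,\dots,q).$$

**(C2)** For each $j$, the matrix $B_j$ is nonsingular and $a_1^j,\dots,a_l^j$ are linearly independent.

**Theorem 3.4** (Strong duality). Let $(\bar x,\bar y,\bar z,\bar\lambda)$ be efficient for (MP). Suppose that (C1) and (C2) hold for
$$B_j=-\sum_i\bar\lambda_i\nabla_{22}f_i^j(\bar x^j,\bar y^j),\qquad a_i^j=\bar z_i^j-\nabla_2f_i^j(\bar x^j,\bar y^j).$$
Then there is $\bar w$ such that $(\bar x,\bar y,\bar w,\bar\lambda)$ is feasible for (MD) and $G=H$.

**Theorem 3.5** (Converse duality). Let $(\bar u,\bar v,\bar w,\bar\lambda)$ be efficient for (MD). Suppose that (C1) and (C2) hold for
$$B_j=\sum_i\bar\lambda_i\nabla_{11}f_i^j(\bar u^j,\bar v^j),\qquad a_i^j=\nabla_1f_i^j(\bar u^j,\bar v^j)+\bar w_i^j.$$
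Then there is $\bar z$ such that $(\bar u,\bar v,\bar z,\bar\lambda)$ is feasible for (MP) and $H=G$.

**Proof of Theorems 3.4 and 3.5.** Exchanging the two arguments of each $f^j$, changing its sign, and exchanging $C_i^j$ with $D_i^j$ turns one program into the other. So it suffices to prove Theorem 3.5. We follow the usual multiplier argument, as in [8]. The new step is the deduction that $p^j=0$.

The constraints (5) and (6) are homogeneous in $\lambda$, and $G$ does not depend on $\lambda$. We may therefore let $\lambda$ range over the open positive orthant. Write $g^j$ for the left side of (5). Apply Lemma 2.2 with $\Phi_i=-G_i$ and $S=\{v^j\geqq0,\ w_i^j\in C_i^j\}$. We obtain multipliers $\alpha\geqq0$ for the objectives, $\gamma^j\geqq0$ for (5) and $\beta_j\geqq0$ for (6), not all zero.

Put $p^j=\beta_j\bar u^j-\gamma^j$ and $\tau_{ji}=(p^j)^Ta_i^j$. Stationarity in $u^j$, stationarity in $\lambda_i$, and complementarity give, respectively,
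$$B_jp^j=\sum_i(\alpha_i-\beta_j\bar\lambda_i)a_i^j,\qquad\sum_j\tau_{ji}=0,\qquad\sum_i\bar\lambda_i\tau_{ji}=0.\tag{14}$$
Stationarity in $w_i^j$ and $v^j$ gives, for some $\bar z_i^j\in\partial s(\bar v^j|D_i^j)$,
$$\alpha_i\bar u^j-\bar\lambda_ip^j\in N_{C_i^j}(\bar w_i^j),\tag{15}$$
$$\mu^j:=-\sum_i\alpha_i[\nabla_2f_i^j(\bar u^j,\bar v^j)-\bar z_i^j]+\Big(\frac{\partial g^j}{\partial v^j}\Big)^Tp^j\geqq0,\qquad(\bar v^j)^T\mu^j=0.\tag{16}$$

From (14) we have $\sum_j(p^j)^TB_jp^j=0$. Hence (C1) and Lemma 2.1(a) give
$$0\leqq\sum_j(p^j)^TP_jp^j=\sum_i\bar\lambda_i\sum_j\rho_{ji}\tau_{ji}^2\leqq0.$$
Thus $P_jp^j=0$ for every $j$, and Lemma 2.1(b) gives $\rho_{ji}\tau_{ji}=0$ for all $i,j$. Therefore
$$\kappa B_jp^j=P_jp^j-\sum_i\bar\lambda_i\rho_{ji}\tau_{ji}a_i^j=0.$$
By (C2), $p^j=0$. Then (14) and (C2) give $\alpha=\beta_j\bar\lambda$ for every $j$.

If $\alpha=0$, all $\beta_j$ and all $\gamma^j=\beta_j\bar u^j$ vanish, which is impossible. So the $\beta_j$ have a common value $\beta>0$, and $\bar u^j=\gamma^j/\beta\geqq0$. Now (16) gives (2) and (3), which proves primal feasibility. By (15), $(\bar u^j)^T\bar w_i^j=s(\bar u^j|C_i^j)$. Since also $(\bar v^j)^T\bar z_i^j=s(\bar v^j|D_i^j)$, we get $H=G$. ∎

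**Remark 3.2.** If Theorem 3.1 applies to all feasible pairs with weight $\bar\lambda$, the point obtained in either theorem is efficient for its program with $\lambda=\bar\lambda$ fixed.

Moreover, a nonempty proper subvector of a subcritical or critical vector is subcritical. Suppose that the functions (8) are $r_{ki}$-convex for all values of their parameters, with indices as in Theorem 3.1. Then (1) shows that (C1) holds with $\kappa=1$ in both theorems, so only (C2) has to be checked.

Subcriticality cannot be relaxed, even to the critical case.

**Theorem 3.6** (Sharpness). Suppose that $\rho\in\mathbf R^q$ is not subcritical. Then there are data with $l=2$ and no support functions, and an efficient solution $(\bar u,\bar v,0,\bar\lambda)$ of (MD), such that:

(i) every $f_i^j(\cdot,y)$ is $\rho_j$-convex on $X_j$;

(ii) the matrices $B_j$ of Theorem 3.5 are definite, and (C2) holds;

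(iii) (MP) has no feasible point with $\lambda=\bar\lambda$.

The symmetric statement holds for strong duality.

**Proof.** We have $q\geqq2$ and may assume $\rho_1>0$. For $j\geqq2$, replace $\rho_j$ by $\min(\rho_j,-\varepsilon)$, with $\varepsilon>0$ so small that the new entries satisfy $\sigma:=\sum_{j\geqq2}1/|\rho_j|\geqq1/\rho_1$. This is possible because $\rho$ is not subcritical. Then lower $\rho_1$ to $1/\sigma$. Lowering the indices strengthens (i), so we may assume that $\rho$ is critical.

On $X=(\frac12,\frac32)\times(-\frac14,\frac14)$ consider the positive affine functions
$$L_1^\pm(t)=t_1\pm t_2,\qquad L_2^\pm(t)=2-t_1\pm t_2.$$
Let $X_j=X$, $Y_j=\mathbf R$, $c=(2,-1)$, and
$$f_i^1(x,y)=\frac{\log L_i^+(x)}{\rho_1}+c_iy,\qquad f_i^j(x,y)=\frac{\log L_i^-(x)}{\rho_j}\quad(j\geqq2).$$
Each $E_{\rho_j}\circ f_i^j(\cdot,y)$ is affine, so (i) holds.

For $\lambda\in\Lambda$ we have
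$$\sum_i\lambda_i\nabla\log L_i^\pm(t)=\Big(\frac{\lambda_1}{L_1^\pm}-\frac{\lambda_2}{L_2^\pm},\ \pm\Big(\frac{\lambda_1}{L_1^\pm}+\frac{\lambda_2}{L_2^\pm}\Big)\Big),$$
and the inner product of this vector with $t$ is $1-2\lambda_2/L_2^\pm$. Since $\rho_1>0$ and $\rho_j<0$ for $j\geqq2$, the constraints (5) and (6) are equivalent to
$$\frac{\lambda_1}{L_1^+(u^1)}\geqq\frac{\lambda_2}{L_2^+(u^1)}\geqq\frac12,\qquad\frac{\lambda_1}{L_1^-(u^j)}\leqq\frac{\lambda_2}{L_2^-(u^j)}\leqq\frac12\quad(j\geqq2).$$
Every dual feasible point therefore satisfies
$$L_i^+(u^1)\leqq2\lambda_i\leqq L_i^-(u^j)\qquad(i=1,2;\ j\geqq2).\tag{17}$$
It follows that
$$G_i\leqq\theta(\rho)\log(2\lambda_i)+c_iv^1=c_iv^1,$$
so $G_1+2G_2\leqq0$ on the whole dual feasible set.

The point $\bar u^j=(1,0)$, $\bar v^j=0$, $\bar\lambda=(\frac12,\frac12)$ is dual feasible with $G=0$. Hence it is efficient. At this point $B_j=-I/\rho_j$, where $I$ is the identity matrix. The vectors $\rho_ja_1^j=(1,\pm1)$ and $\rho_ja_2^j=(-1,\pm1)$ are independent, so (ii) holds. Finally, constraint (2) for $j=1$ and $\lambda=\bar\lambda$ reads $\frac12\leqq0$. This proves (iii). ∎

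## 4 Special cases

We conclude by comparing the results with earlier ones.

**(i) The theorems of Li and Gao.** Let $q=2$ and let all indices be zero. The proof of Theorem 3.1 uses the sign condition of Definition 2.1 only at the points $(\xi^k,\omega^k)$, where it follows from conditions (I)-(IV) of [8]. So the weak duality theorem of [8] is recovered. Definite Hessians of a common sign satisfy (C1) with $\rho_{ji}=0$. This recovers the strong and converse theorems of [8], with the sign of $\bar w$ taken as in the proof given there.

**(ii) One or two blocks.** For $q=1$, the programs are a multiobjective form of the Mond-Weir type pair in [4]. Weak duality is then guaranteed for $r_1$-convex and $r_2$-convex parts exactly when $r_1+r_2\leqq0$. For $q=2$, under (C2), converse duality is guaranteed for parts that are $\rho_1$-convex in $x^1$ and $\rho_2$-convex in $x^2$ exactly when $\rho_1+\rho_2<0$ or $\rho_1=\rho_2=0$.

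**(iii) Duality without the scalar inequality.** Let $q=l=2$, with no support functions. Take $X_j=Y_j=X$ and $L_i^\pm$ as in Theorem 3.6, and put
$$f_i^1(x,y)=\log L_i^+(x)+\tfrac13\log L_i^-(y),\qquad f_i^2(x,y)=-\tfrac13\log L_i^-(x)+\tfrac13\log L_i^-(y).$$
The parts have the critical index vector $(1,-3,-3,-3)$, so weak duality holds for every feasible pair.

The point with all four vector variables equal to $(1,0)$ and $\bar\lambda=(\frac12,\frac12)$ is feasible for both programs, with value $0$. It is efficient for (MD). Indeed, $L_1^-(v)L_2^-(v)\leqq1$ for $v\in X$ with $v\geqq0$, so (17) gives
$$G_1+G_2\leqq\tfrac23\log(4\lambda_1\lambda_2)\leqq0.$$
Theorem 3.5 applies at this point, although $B_1=-I$ and $B_2=\frac13I$ have opposite signs.

Moving $x^1$ to $(t,0)\in X$ with $t\ne1$ preserves primal feasibility and gives
$$\bar\lambda^TH=\tfrac12\log\big(t(2-t)\big)<0=\bar\lambda^TG.$$
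Hence no hypothesis that implies $\lambda^TH\geqq\lambda^TG$ covers this pair. This excludes every choice of the functions $F_1,F_2,G_1,G_2$ in [8], as well as pseudoconvexity of the weighted sums $\sum_i\lambda_i\varphi_i^k$.

**(iv) Pseudoconvex parts.** Corollary 3.1(a) shows that pseudoconvexity of the individual parts cannot suffice. For an explicit example on the whole space, let $q=l=2$, with scalar variables, no support functions, and
$$f^1(x,y)=(-e^{-x},-e^x),\qquad f^2(x,y)=(x,-x).$$
Every part is constant or has a nonvanishing derivative, so it is pseudoconvex. The kernel $(x-u)^Ta$ satisfies conditions (I)-(IV) of [8]. For $t>0$, the values
$$\lambda=(\tfrac12,\tfrac12),\qquad(x^1,x^2)=(t,0),\qquad(u^1,u^2)=(0,\sinh t),\qquad y=v=0$$
form a feasible pair, and
$$G_1-H_1=G_2-H_2=\cosh t-1,$$
which is positive and unbounded. Thus Remark 3.1 of [8] is false if pseudoconvexity is imposed on each objective separately. It is valid if pseudoconvexity is imposed on the weighted sums, since (9) then gives $\lambda^Td^k\geqq0$ for every $k$.
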